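\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathptmx}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\res}{\operatorname{res}}

\title{\large\bf A PENALIZED PROXIMAL-POINT ALGORITHM (PenPPA) AND THE\\
PROJECTION COMPLEXITY OF STRONG SOLUTIONS TO\\
MONOTONE STOCHASTIC VARIATIONAL INEQUALITY PROBLEMS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{ABSTRACT}
We study how many projections onto the feasible set $X$ are needed to drive the residual of a
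monotone stochastic variational inequality (SVI) problem below $\eps$, when the map can be sampled on
a simpler set containing $X$. We develop a penalized proximal-point algorithm ({\bf PenPPA}) whose
projection count is governed by the modulus of continuity of the map. It computes a strong solution
with $\cO(1/\eps)$ projections for H\"older maps of every exponent, and even for the modulus
$\log^{-p}(1/r)$ with $p>1$. For $p<1$, no method can do so. For the Yosida residual with parameter
$\lambda$, the modulus $M+Hr^\nu$, and initial distance $D$, we show that the projection complexity at
small $\eps$ is $\Theta\big((HD^\nu+M\log\frac{D}{\lambda\eps})/\eps\big)$, and that it is attained with
$\cO(\eps^{-2}\log^2\frac1\eps)$ samples. The lower bounds hold for randomized methods that know the
map exactly.

\section{INTRODUCTION}
Convex programs, saddle-point problems, convex Nash games, and many equilibrium models can be posed
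as monotone variational inequality problems. Given a closed convex set $X\subseteq\R^n$ and a monotone
map $F(x)=\E[G(x,\xi)]$ that is available through samples, the problem SVI$(X,F)$ asks for a point
$x^*\in X$ with
\begin{equation}\label{svi}
\ip{F(x^*)}{y-x^*}\ge0\qquad\forall y\in X.
\end{equation}
Equivalently, $0\in T(x^*)$, where $T\triangleq F+\cN_X$ and $\cN_X$ is the normal cone map. Accuracy
can be measured through the Yosida approximation
$T_\lambda\triangleq({\bf I}-({\bf I}+\lambda T)^{-1})/\lambda$, or through the strong residual
$\res(x)\triangleq\dist(0,T(x))$, which dominates $\|T_\lambda(x)\|$ for every $\lambda>0$. We call a
random $x\in X$ an \emph{$\eps$-solution} if $\E\|T_\lambda(x)\|^2\le\eps^2$, and a \emph{strong
$\eps$-solution} if $\E[\res(x)^2]\le\eps^2$. All bounds below are quoted in this normalization. A
scheme spends two resources, samples of $G$ and projections onto $X$. When $X$ is complicated, each
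projection is an optimization problem in its own right.

Stochastic mirror-prox (Juditsky et al.\ 2011) is optimal for a gap function, while the
variance-reduced extragradient scheme of Iusem et al.\ (2017) makes a residual small with
$\widetilde\cO(\eps^{-4})$ samples. Jalilzadeh and Shanbhag (2019) proposed a proximal-point algorithm
with variable sample-sizes ({\bf PPAWSS}) for Lipschitz maps and accounted for the two resources
separately. Their main theorem yields an $\eps$-solution after $\cO(\eps^{-2}\log\frac1\eps)$
projections and $\cO(\eps^{-2-4\alpha\beta})$ samples, where $\alpha,\beta>1$.

The sample count has since been reduced substantially. Let $L$ be the Lipschitz constant, $\sigma^2$
the variance, and $D$ the initial distance to a solution. Building on the recursive regularization of
Allen-Zhu (2018), Chen and Luo (2024) obtained $\widetilde\cO(LD/\eps+\sigma^2/\eps^2)$ samples for
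unconstrained problems. The order $\widetilde\cO(\eps^{-2})$ was extended to constrained problems by
Alacaoglu (2026), Ji et al.\ (2026), and Lee and Kim (2026). In the last two works the stochastic term
carries a cubed logarithm. Yoon and Loizou (2026) obtained a squared logarithm for root-finding with
monotone Lipschitz samples, and one logarithm is unavoidable (Foster et al.\ 2019). These results on
monotone maps require Lipschitz continuity, and the constrained schemes project at every inner step.
For $\nu$-H\"older maps, mirror-prox uses $\cO(\eps^{-2/(1+\nu)})$ projections even for the gap
function and with exact evaluations (Nemirovski 2004).

The closest work on saving projections concerns nonsmooth convex minimization. Thekumparampil et al.\
(2020) showed that if subgradients can be sampled outside $X$, then smoothing combined with gradient
sliding (Lan 2016) gives an $\eps$-optimal \emph{function value} with $\cO(1/\eps)$ projections. We
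adopt their access model: $F$ can be sampled on a closed convex set $Z\supseteq X$, such as $\R^n$ or a
ball, and projections onto $Z$ are counted separately. Residuals raise a further difficulty, because
the problem must be resolved at every length scale between $D$ and $\lambda\eps$. Errors made at the
different scales accumulate, which is the source of the logarithmic factors in recursive
regularization; see Davis and Drusvyatskiy (2018) for nonsmooth convex functions. Our contributions are
as follows, where $\omega$ denotes the modulus of continuity of $F$.

\smallskip
\noindent{\bf (I). Penalized proximal schemes for an arbitrary modulus.}
In Section~\ref{sec:prox} we develop ({\bf PenPPA}), whose subproblems are solved by the sliding scheme
of Section~\ref{sec:slide}. With $K\approx\log_2\frac{D}{\lambda\eps}$, it finds an $\eps$-solution
using $\cO(K+\cW_K/\eps)$ projections onto $X$, where
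\begin{equation}\label{W}
\cW_K\triangleq\Big(\sum_{j\ge0:\ 2^j\le K}(2^j\omega_j)^{2/3}\Big)^{3/2},
\qquad \omega_j\triangleq\omega\big(2^{1-2^j}D\big).
\end{equation}
The main new ingredient is an indefinite Lyapunov function under which the bias of the penalty
telescopes across scales. For $\omega(r)=Hr^\nu$ with any fixed $\nu\in(0,1]$, we obtain a
\emph{strong} $\eps$-solution with $\cO(HD^\nu/\eps)$ projections. Thus the order $1/\eps$ known for
Lipschitz maps persists for all H\"older exponents. For an $L$-Lipschitz map whose values have diameter
at most $M$, the count is $\cO(\frac M\eps\log(2+\frac{LD}M))$, so the dependence on $L$ drops from
linear to logarithmic. The choice $Z=X$ is allowed, and it improves both counts of ({\bf PPAWSS}) in
their original setting (Remark~\ref{rem:source}).

\smallskip
\noindent{\bf (II). Matching lower bounds.}
In Section~\ref{sec:lower} we prove lower bounds for all randomized methods. They show that the
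H\"older bound is optimal, that a discontinuity costs exactly one factor
$\log\frac{D}{\lambda\eps}$, and that among the moduli $\log^{-p}(1/r)$, the threshold for computing
strong solutions with $\cO(1/\eps)$ projections is $p=1$.

\smallskip
Unless stated otherwise, the constants hidden by $\cO(\cdot)$ in the remaining sections are absolute.
We have not optimized them.

\section{A SLIDING SCHEME FOR STRONGLY MONOTONE SVI PROBLEMS}\label{sec:slide}
In this section we construct the solver for our subproblems. To cover discontinuous maps, we allow $F$
to be set-valued, in which case \eqref{svi} is read as $0\in T(x^*)$. The following assumptions are
used throughout.

\begin{assumption}\label{a:F}
The sets $X\subseteq Z\subseteq\R^n$ are nonempty, closed, and convex. The map $F$ is monotone on $Z$,
with a closed graph and nonempty compact convex values. There is a continuous, concave, nondecreasing
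$\omega:[0,\infty)\to[0,\infty)$ such that $\|g-g'\|\le\omega(\|x-x'\|)$ whenever $x,x'\in Z$,
$g\in F(x)$, and $g'\in F(x')$. A point $u_0\in Z$ is given, and $\|u_0-x^*\|\le D$ for some solution
$x^*$.
\end{assumption}

\begin{assumption}\label{a:G}
For every $x\in Z$, we have $f(x)\triangleq\E[G(x,\xi)]\in F(x)$ and
$\E\|G(x,\xi)-f(x)\|^2\le\sigma^2$. Each evaluation of $G$ uses a fresh independent copy of $\xi$.
\end{assumption}

We write $\widehat G_S(x)$ for the average of $S$ fresh samples at $x$, and $\Pi_C$ for the projection
onto $C$. Since $\omega$ is concave, nonnegative, and nondecreasing,
\begin{equation}\label{concave}
\omega(s)\min\{1,r/s\}\le\omega(r)\le\omega(s)(1+r/s)\qquad\forall r\ge0,\ s>0.
\end{equation}
If $C\subseteq Z$ is nonempty, closed, and convex, and $A$ is continuous and strongly monotone, then
$F+A+\cN_C$ has exactly one zero. Indeed, a variational inequality over a compact convex set is
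solvable when its map is upper semicontinuous with nonempty compact convex values (Browder 1968). Apply
this on the intersection of $C$ with a large ball. Strong monotonicity keeps the solution off the
bounding sphere and gives uniqueness. In particular, $T$ is maximal monotone.

We shall use the basic extragradient inequality (Nemirovski 2004).

\begin{lemma}\label{l:eg}
Let $y=\Pi_Z[w-g]$ and $w^+=\Pi_Z[w-g']$. Then for all $p\in Z$,
\[
2\ip{g'}{y-p}\le\|w-p\|^2-\|w^+-p\|^2+\|g'-g\|^2-\|y-w\|^2 .
\]
\end{lemma}
\begin{proof}
The optimality conditions of the two projections give
\begin{align*}
2\ip{g'}{w^+-p}&\le\|w-p\|^2-\|w^+-p\|^2-\|w-w^+\|^2,\\
2\ip{g}{y-w^+}&\le\|w-w^+\|^2-\|y-w^+\|^2-\|y-w\|^2 .
\end{align*}
Add these to $2\ip{g'-g}{y-w^+}\le\|g'-g\|^2+\|y-w^+\|^2$.
\end{proof}

Let $\phi:\R^n\to\R$ be $\frac1\rho$-strongly convex with a $\beta$-Lipschitz gradient, and let $p$ be
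the zero of $F+\nabla\phi+\cN_Z$. The next scheme approximates $p$ with few evaluations of
$\nabla\phi$. It is a variant of mirror-prox sliding (Lan and Ouyang 2021), which Kuruzov et al.\
(2022) extended to nonsmooth maps. We prove the form that we need.

\begin{algorithm}[{\bf VS-Slide}$(\phi,\rho,\beta,x_0,m,S)$]\label{alg:slide}\leavevmode
\begin{enumerate}
\item[(1.0)] Given $x_0\in Z$, let $I=\lceil64\sqrt{\rho\beta}\,\rceil$, $h=2^{11}\rho/(mI^2)$,
$\bar x_0=w=x_0$, and $i=1$;
\item[(1.1)] $\gamma_i=\frac2{i+1}$; $\ \underline x_i=(1-\gamma_i)\bar x_{i-1}+\gamma_ix_{i-1}$;
$\ \widehat A_i(x)\triangleq\widehat G_S(x)+\nabla\phi(\underline x_i)+\frac{2\beta}i(x-x_{i-1})$;
\item[(1.2)] Repeat $m$ times: $\ y=\Pi_Z[w-ih\widehat A_i(w)]$, then
$w\leftarrow\Pi_Z[w-ih\widehat A_i(y)]$;
\item[(1.3)] Let $x_i$ be the average of these $m$ points $y$;
$\ \bar x_i=(1-\gamma_i)\bar x_{i-1}+\gamma_ix_i$;
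\item[(1.4)] If $i<I$, increase $i$ by one and go to (1.1), keeping the current $w$;
\item[(1.5)] Return $\bar x_I$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Error bound and complexity of ({\bf VS-Slide})]\label{t:slide}
Suppose Assumptions~\ref{a:F} and~\ref{a:G} hold, and $\omega(r)\le Lr+\delta$ for all $r\ge0$. Let
$m\ge4$ and $mI\ge2^{13}\rho L$.

\noindent(i) The output satisfies
\[
\E\|\bar x_I-p\|^2\le2^{-9}\|x_0-p\|^2+\frac{2^{14}\rho^2(\delta^2+\sigma^2/S)}{mI}.
\]
\noindent(ii) The scheme uses $I$ evaluations of $\nabla\phi$, $2mI$ projections onto $Z$, and $2mIS$
samples.
\end{theorem}
\begin{proof}
Part (ii) is immediate. For (i), let $\psi(x)\triangleq\phi(x)-\phi(p)-\ip{\nabla\phi(p)}{x-p}$. This
function is convex and $\beta$-smooth, with $\psi(p)=0$ and $\psi(x)\ge\|x-p\|^2/(2\rho)$. We have
\[
\bar x_i-\underline x_i=\gamma_i(x_i-x_{i-1})
=(1-\gamma_i)(\bar x_{i-1}-\underline x_i)+\gamma_i(p-\underline x_i)+\gamma_i(x_i-p).
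\]
Smoothness and convexity at $\underline x_i$ therefore give
\[
\psi(\bar x_i)\le(1-\gamma_i)\psi(\bar x_{i-1})+\gamma_i\ip{\nabla\psi(\underline x_i)}{x_i-p}
+\tfrac{\beta\gamma_i^2}2\|x_i-x_{i-1}\|^2 .
\]
Multiplying by $i(i+1)/2$, we obtain
\begin{equation}\label{acc}
\tfrac{i(i+1)}2\psi(\bar x_i)-\tfrac{i(i-1)}2\psi(\bar x_{i-1})
\le U_i\triangleq i\ip{\nabla\psi(\underline x_i)}{x_i-p}+\beta\|x_i-x_{i-1}\|^2 .
\end{equation}

Let $A_i$ be $\widehat A_i$ with $\widehat G_S$ replaced by $f$. Consider one pass of (1.2) from $w$ to
$w^+$, with sampling errors $\zeta$ at $w$ and $\zeta'$ at $y$. Then
\[
\|\widehat A_i(y)-\widehat A_i(w)\|^2\le4\big[(L+\tfrac{2\beta}i)^2\|y-w\|^2+\delta^2+\|\zeta\|^2+\|\zeta'\|^2\big].
\]
Moreover $ih(L+2\beta/i)\le\frac12$, because $IhL=2^{11}\rho L/(mI)\le\frac14$ and
$2\beta h\le1/m\le\frac14$. Since $\zeta'$ has mean zero given the history up to $y$,
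Lemma~\ref{l:eg} yields
\begin{equation}\label{inner}
2ih\,\E\ip{A_i(y)}{y-p}\le\E\|w-p\|^2-\E\|w^+-p\|^2+8i^2h^2V,\qquad V\triangleq\delta^2+\sigma^2/S .
\end{equation}
By monotonicity and the definition of $p$, we have $\ip{f(y)+\nabla\phi(p)}{y-p}\ge0$. Hence
\[
i\ip{A_i(y)}{y-p}\ge i\ip{\nabla\psi(\underline x_i)}{y-p}
+\beta\big(\|y-x_{i-1}\|^2+\|y-p\|^2-\|x_{i-1}-p\|^2\big),
\]
and the right side is convex in $y$. Let $w_i$ be the value of $w$ after round $i$, with $w_0=x_0$.
Summing \eqref{inner} over the $m$ passes, dividing by $2mh$, and using Jensen's inequality gives
\[
\E U_i\le\beta\,\E\big[\|x_{i-1}-p\|^2-\|x_i-p\|^2\big]
+\tfrac1{2mh}\E\big[\|w_{i-1}-p\|^2-\|w_i-p\|^2\big]+4i^2hV .
\]
We sum over $i$, use \eqref{acc}, and note that $\sum_{i\le I}i^2\le I^2(I+1)/2$. This leads to
\[
\E\|\bar x_I-p\|^2\le2\rho\,\E\psi(\bar x_I)
\le\Big(\frac{4\rho\beta}{I^2}+\frac{2\rho}{mhI^2}\Big)\|x_0-p\|^2+8\rho hIV .
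\]
Each fraction is at most $2^{-10}$, and $8\rho hI=2^{14}\rho^2/(mI)$.
\end{proof}

\section{PENALIZED PROXIMAL SCHEMES FOR MONOTONE STOCHASTIC PROBLEMS}\label{sec:prox}
We recall the relevant properties of proximal steps in Section~\ref{sec:review}, present and analyze
({\bf PenPPA}) in Section~\ref{sec:frame}, and derive strong solutions in Section~\ref{sec:strong}.

\subsection{A Review of Proximal Steps and Shifted Penalties}\label{sec:review}
The proximal-point method (Rockafellar 1976a) iterates the resolvent
$J_\rho\triangleq({\bf I}+\rho T)^{-1}={\bf I}-\rho T_\rho$. Recall that $T_\rho(u)\in T(J_\rho(u))$,
and that $T_\rho$ is $\frac1\rho$-Lipschitz and vanishes at $x^*$. Exact proximal steps never increase
the residual (Br\'ezis and Lions 1978). The usual proof of this fact also covers inexact steps.

\begin{lemma}\label{l:quad}
If $t\in T(z)$, then $\|T_\rho(z+\rho e)\|^2\le\|t\|^2+\|e\|^2$ for all $e\in\R^n$ and $\rho>0$.
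\end{lemma}
\begin{proof}
The vector $t'\triangleq T_\rho(z+\rho e)$ lies in $T(z+\rho(e-t'))$, so $\ip{t'-t}{e-t'}\ge0$. Thus
\[
\|t'\|^2-\|t\|^2+\|t'-t\|^2=2\ip{t'-t}{t'}\le2\ip{t'-t}{e}\le\|t'-t\|^2+\|e\|^2.\qedhere
\]
\end{proof}

Taking $e=0$ shows that $\|T_\rho(z)\|\le\res(z)$. To save projections, we replace the constraint
$x\in X$ by the shifted penalty $\frac1{2\tau}\dist(x+\tau a,X)^2$ of the proximal method of multipliers
(Rockafellar 1976b), where $a$ estimates the multiplier. This function is convex. Its gradient is
$\frac1\tau$-Lipschitz, costs one projection onto $X$, and satisfies
\begin{equation}\label{pen}
\pi(x)\triangleq\tfrac1\tau\big(x+\tau a-\Pi_X[x+\tau a]\big)\in\cN_X\big(x-\tau(\pi(x)-a)\big).
\end{equation}

\subsection{A Penalized Stochastic Proximal Point Framework}\label{sec:frame}
Fix $\lambda>0$ and a tolerance $\eta>0$ with $\lambda\eta<D$. The proximal parameter is halved at
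every step:
\begin{equation}\label{scales}
K\triangleq\Big\lceil\log_2\frac D{\lambda\eta}\Big\rceil,\qquad
\lambda_k\triangleq2^{K+1-k}\lambda,\qquad\mbox{so that}\quad
2^{1-k}D\le\lambda_k\eta\le2^{2-k}D .
\end{equation}
We split the steps $0,\dots,K-1$ into blocks $j=0,\dots,J$, where $J\triangleq\lfloor\log_2K\rfloor$.
Block $j$ consists of the steps $k_j\le k<k_{j+1}$, where $k_j\triangleq\min\{2^j-1,K\}$, so it has at
most $2^j$ steps. Within a block, the shift $a_j$ and the ratio $\tau/\lambda_k=\theta_j^2$ are held
fixed. With $\omega_j$ as in \eqref{W}, let
\[
W_j\triangleq2^j(\omega_j+\eta),\qquad W\triangleq\Big(\sum_{j=0}^JW_j^{2/3}\Big)^{3/2},\qquad
\theta_j\triangleq\frac{\eta\,(W_j/W)^{1/3}}{64(\omega_j+\eta)}.
\]
Then $\theta_j\le1$, and
\begin{equation}\label{theta}
\sum_{j=0}^J\theta_j^2(\omega_j+\eta)^2=\frac{\eta^2}{64^2},\qquad
\sum_{j=0}^J\frac{2^j}{\theta_j}=\frac{64W}\eta .
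\end{equation}
Finally, we choose numbers $N_k\ge1$ and $\delta_k\ge0$ such that
\begin{equation}\label{Nk}
\omega(r)\le\frac{N_k}{\lambda_k}r+\delta_k\quad\forall r\ge0,\ k<K,\qquad\mbox{and}\qquad
\sum_{k<K}\frac{\delta_k^2}{N_k}\le\eta^2 .
\end{equation}
This is always possible: by \eqref{concave}, one may take $\delta_k=\omega(D)$ and $N_k$ large. The
choice does not affect the number of projections onto $X$.

\begin{algorithm}[Penalized Proximal-Point Algorithm ({\bf PenPPA})]\label{alg:pen}\leavevmode
\begin{enumerate}
\item[(2.0)] Given $u_0\in Z$, let $u_{-1}=u_0$ and $k=0$;
\item[(2.1)] Let $j$ be the block containing $k$. If $k=k_j$, set $a_j=-\widehat G_{\bar S}(u_k)$, where
$\bar S=1+\lfloor\sigma^2/\eta^2\rfloor$;
\item[(2.2)] $\tau_k=\theta_j^2\lambda_k$; $\ \beta_k=\frac1{\lambda_k}+\frac1{\tau_k}$;
$\ \phi_k(x)\triangleq\frac1{2\lambda_k}\|x-u_k\|^2+\frac1{2\tau_k}\dist(x+\tau_ka_j,X)^2$;
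\item[(2.3)] $I_k=\lceil64\sqrt{\lambda_k\beta_k}\,\rceil$; $\ m_k=4+\lfloor2^{22}N_k/I_k\rfloor$;
$\ S_k=1+\lfloor2^{22}K\sigma^2/(\eta^2m_kI_k)\rfloor$;
\item[(2.4)] $u_{k+1}=\mbox{\bf VS-Slide}\big(\phi_k,\lambda_k,\beta_k,
\Pi_Z[u_k+\frac12(u_k-u_{k-1})],m_k,S_k\big)$;
\item[(2.5)] If $k<K-1$, increase $k$ by one and go to (2.1);
\item[(2.6)] Return $\hat x=\Pi_X[u_K]$.
\end{enumerate}
\end{algorithm}

The following quantities are used only in the analysis. For $k$ in block $j$, let $p_k$ be the zero of
$F+\nabla\phi_k+\cN_Z$, and let $\pi_k$ be the penalty gradient \eqref{pen} at $p_k$. Put
\[
v_k\triangleq\frac{u_k-p_k}{\lambda_k},\qquad e_k\triangleq\frac{u_{k+1}-p_k}{\lambda_k},\qquad
y_k\triangleq\theta_j(\pi_k-a_j),\qquad v_{-1}=e_{-1}\triangleq0 .
\]
For $0\le k\le K$, let $z_k\triangleq J_{\lambda_k/2}(u_k)$ and $t_k\triangleq T_{\lambda_k/2}(u_k)$.
Then $t_K=T_\lambda(u_K)$, and $\|t_0\|\le2D/\lambda_0\le\eta$. For $k_j\le k\le k_{j+1}$, let
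\[
b_{j,k}\triangleq\|t_k\|+\omega(\|z_k-u_{k_j}\|)+\|a_j+f(u_{k_j})\| .
\]
We work with two Lyapunov functions, the first of which is indefinite:
\[
\Phi_k\triangleq\|v_k\|^2-\|y_k\|^2,\qquad\Psi_k\triangleq\|t_k\|^2+\tfrac12\|t_k-v_{k-1}\|^2 .
\]
The next lemma shows that the penalty is paid for only on entering and leaving a block, whatever its
length.

\begin{lemma}\label{l:lyap}
Suppose Assumptions~\ref{a:F} and~\ref{a:G} hold. On every sample path and for every block $j$,
\begin{align}
\Phi_k+\tfrac14\|v_k-v_{k-1}\|^2&\le\Psi_k+\theta_j^2b_{j,k}^2,&&k=k_j,\label{entry}\\
\Phi_k+\tfrac12\|v_k-v_{k-1}\|^2&\le\Phi_{k-1}+8\|e_{k-1}\|^2,&&k_j<k<k_{j+1},\label{interior}\\
\Psi_k&\le\Phi_{k-1}+32\|e_{k-1}\|^2+3\theta_j^2b_{j,k}^2,&&k_j<k\le k_{j+1}.\label{exit}
\end{align}
\end{lemma}
\begin{proof}
Call $(p,v,\pi,d)$ \emph{admissible} if $v-\pi\in F(p)+\cN_Z(p)$ and $\pi\in\cN_X(p-d)$. Since
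$F+\cN_Z$ and $\cN_X$ are monotone, any two admissible tuples satisfy
\begin{equation}\label{two}
\ip{v'-v}{p'-p}\ge\ip{\pi'-\pi}{p'-p}\ge\ip{\pi'-\pi}{d'-d}.
\end{equation}
By \eqref{pen}, the tuple $\mathsf P_k\triangleq(p_k,v_k,\pi_k,\lambda_k\theta_jy_k)$ is admissible for
$k$ in block $j$. Next, write $t_k=\tilde f_k+\tilde\pi_k$ with $\tilde f_k\in F(z_k)$ and
$\tilde\pi_k\in\cN_X(z_k)$. Then $\mathsf Z_k\triangleq(z_k,t_k,\tilde\pi_k,0)$ is admissible. With $j$
fixed, put $\tilde y_k\triangleq\theta_j(\tilde\pi_k-a_j)$. Since
\[
\tilde\pi_k-a_j=t_k-\big(\tilde f_k-f(u_{k_j})\big)-\big(a_j+f(u_{k_j})\big),
\]
we have $\|\tilde y_k\|\le\theta_jb_{j,k}$. Below we repeatedly use
$2\ip{v'-v}{v'}=\|v'\|^2-\|v\|^2+\|v'-v\|^2$.

\emph{Proof of \eqref{entry}.} Apply \eqref{two} to $\mathsf Z_k$ and $\mathsf P_k$, where
$p_k-z_k=\frac{\lambda_k}2(t_k-2v_k)$. This gives
\[
\|v_k\|^2-\|t_k\|^2+3\|v_k-t_k\|^2=2\ip{v_k-t_k}{2v_k-t_k}\le4\ip{\tilde y_k-y_k}{y_k}\le\|\tilde y_k\|^2 .
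\]
Now use $\Phi_k\le\|v_k\|^2$ and
$\frac14\|v_k-v_{k-1}\|^2\le\frac12\|v_k-t_k\|^2+\frac12\|t_k-v_{k-1}\|^2$.

\emph{Proof of \eqref{interior}.} Apply \eqref{two} to $\mathsf P_{k-1}$ and $\mathsf P_k$. Since
$\lambda_{k-1}=2\lambda_k$, we have $p_k-p_{k-1}=\lambda_k(2e_{k-1}-v_k)$, and so
\[
2\ip{v_k-v_{k-1}}{v_k}\le4\ip{v_k-v_{k-1}}{e_{k-1}}+2\ip{y_k-y_{k-1}}{2y_{k-1}-y_k}.
\]
The first term on the right is at most $\frac12\|v_k-v_{k-1}\|^2+8\|e_{k-1}\|^2$. The second equals
$\|y_k\|^2-\|y_{k-1}\|^2-3\|y_k-y_{k-1}\|^2$. Expanding the left side gives \eqref{interior}.

\emph{Proof of \eqref{exit}.} Apply \eqref{two} to $\mathsf P_{k-1}$ and $\mathsf Z_k$, where
$z_k-p_{k-1}=\frac{\lambda_k}2(4e_{k-1}-t_k)$. This gives
\[
2\ip{t_k-v_{k-1}}{t_k}\le8\ip{t_k-v_{k-1}}{e_{k-1}}+8\ip{\tilde y_k-y_{k-1}}{y_{k-1}}.
\]
By Young's inequality, the two terms on the right are at most
$\frac12\|t_k-v_{k-1}\|^2+32\|e_{k-1}\|^2$ and $3\|\tilde y_k\|^2-\|y_{k-1}\|^2$, respectively.
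Expanding the left side gives \eqref{exit}.
\end{proof}

We can now state our main upper bound.

\begin{theorem}[Accuracy and complexity of ({\bf PenPPA})]\label{t:main}
Suppose Assumptions~\ref{a:F} and~\ref{a:G} hold, and consider Algorithm~\ref{alg:pen}.

\noindent(i) We have $\E\|T_\lambda(u_K)\|^2\le\frac92\eta^2$ and
$\E\|T_\lambda(\hat x)\|^2\le9\eta^2$. In particular, $\hat x$ is an $\eps$-solution if $\eta=\eps/3$.

\noindent(ii) The numbers of projections onto $X$, of projections onto $Z$, and of samples are
deterministic and satisfy, respectively,
\[
n_X=\cO\Big(K+\frac{\cW_K}\eta\Big),\qquad n_Z=\cO\Big(n_X+\sum_{k<K}N_k\Big),\qquad
n_G=\cO\Big(n_Z+\frac{\sigma^2K^2}{\eta^2}\Big).
\]
\noindent(iii) If $\omega(r)=M+Hr^\nu$ with $M,H\ge0$ and $\nu\in(0,1]$, then the $N_k$ can be chosen
so that
\[
\cW_K=\cO\Big(MK+\frac{HD^\nu}\nu\Big),\qquad
\sum_{k<K}N_k=\cO\Big(K+\frac1{\nu^2}\Big(\frac{HD^\nu}\eta\Big)^{\frac2{1+\nu}}+\frac{M^2K^2}{\eta^2}\Big).
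\]
\end{theorem}
\begin{proof}
(i) All second moments below are finite, by induction on $k$. Indeed, $f$ grows at most linearly,
strong monotonicity gives $\|p_k-u_0\|\le\lambda_k\|f(u_0)+\nabla\phi_k(u_0)\|$,
Theorem~\ref{t:slide} controls $u_{k+1}-p_k$, and $t_k$ is a Lipschitz function of $u_k$. Define
\[
\mathcal E_k\triangleq\sum_{i=0}^{k-1}\E\|e_i\|^2,\qquad
\mathcal V_k\triangleq\sum_{i=0}^{k-1}\E\|v_i-v_{i-1}\|^2,\qquad
B_j^2\triangleq\max_{k_j\le k\le k_{j+1}}\E[b_{j,k}^2].
\]
For $k_j<k\le k_{j+1}$, add \eqref{entry}, the inequalities \eqref{interior} with indices
$k_j+1,\dots,k-1$, and \eqref{exit}. The terms $\Phi_i$ cancel, leaving
\[
\Psi_k+\tfrac14\sum_{i=k_j}^{k-1}\|v_i-v_{i-1}\|^2
\le\Psi_{k_j}+32\sum_{i=k_j}^{k-1}\|e_i\|^2+\theta_j^2\big(b_{j,k_j}^2+3b_{j,k}^2\big).
\]
Chaining these bounds over the blocks, and using $\Psi_0=\frac32\|t_0\|^2\le\frac32\eta^2$, we get
\begin{equation}\label{chain}
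\E\Psi_k+\tfrac14\mathcal V_k\le\tfrac32\eta^2+32\,\mathcal E_k+4\sum_{j=0}^J\theta_j^2B_j^2,
\qquad0\le k\le K .
\end{equation}

Next we absorb the subproblem errors. The extrapolated starting point in (2.4) satisfies
\[
u_k+\tfrac12(u_k-u_{k-1})-p_k=\lambda_k(v_k-v_{k-1}+e_{k-1}),
\]
and projecting it onto $Z$ does not increase its distance to $p_k$. By (2.3), we have
$m_kI_k\ge2^{22}N_k$ and $m_kI_kS_k\ge2^{22}K\sigma^2/\eta^2$. Hence Theorem~\ref{t:slide} applies,
conditionally on the history, with $L=N_k/\lambda_k$ and $\delta=\delta_k$. It gives
\[
\E\|e_k\|^2\le2^{-8}\big(\E\|v_k-v_{k-1}\|^2+\E\|e_{k-1}\|^2\big)
+2^{-8}\Big(\frac{\delta_k^2}{N_k}+\frac{\eta^2}K\Big).
\]
Summing and using \eqref{Nk} yields $255\,\mathcal E_k\le\mathcal V_k+2\eta^2$, so that
$\frac14\mathcal V_k\ge63\,\mathcal E_k-\frac12\eta^2$. Substituting in \eqref{chain}, we obtain
\begin{equation}\label{R}
R^2\triangleq\max_{0\le k\le K}\big(\E\Psi_k+\mathcal E_k\big)\le2\eta^2+4\sum_{j=0}^J\theta_j^2B_j^2 .
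\end{equation}

It remains to bound $B_j$ in terms of $R$. Write $\|Y\|_{L^2}\triangleq(\E\|Y\|^2)^{1/2}$. Clearly
$\|t_k\|_{L^2}\le R$. Since $v_i-e_i=t_{i+1}-(t_{i+1}-v_i)-e_i$, the Cauchy--Schwarz inequality gives
$\|v_i-e_i\|^2\le4(\Psi_{i+1}+\|e_i\|^2)$. Therefore
$\|u_{i+1}-u_i\|_{L^2}=\lambda_i\|v_i-e_i\|_{L^2}\le2\lambda_iR$. By \eqref{scales}, for
$k_j\le k\le k_{j+1}$,
\[
\|z_k-u_{k_j}\|_{L^2}\le\frac{\lambda_k}2R+2R\sum_{i=k_j}^{k-1}\lambda_i\le4\lambda_{k_j}R
\le\frac{16R}\eta\,2^{-k_j}D .
\]
We apply \eqref{concave} with $s=2^{-k_j}D$, for which $\omega(s)=\omega_j$. Together with
$\|a_j+f(u_{k_j})\|_{L^2}\le\eta$, this gives
\[
B_j\le R+\omega_j\Big(1+\frac{16R}\eta\Big)+\eta\le(\omega_j+\eta)\Big(1+\frac{16R}\eta\Big).
\]
By \eqref{theta} and \eqref{R},
\[
R^2\le2\eta^2+\Big(\frac\eta{32}+\frac R2\Big)^2\le2\eta^2+\frac{\eta^2}{512}+\frac{R^2}2 .
\]
Hence $\E\|t_K\|^2\le R^2\le\frac92\eta^2$. Finally, $z_K\in X$ implies
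$\|\hat x-z_K\|\le\|u_K-z_K\|=\lambda\|t_K\|$. As $t_K\in T(z_K)$, Lemma~\ref{l:quad} gives
$\|T_\lambda(\hat x)\|^2\le2\|t_K\|^2$.

\smallskip
\noindent(ii) Each evaluation of $\nabla\phi_k$ uses one projection onto $X$, and $I_k=\cO(1/\theta_j)$
in block $j$. By \eqref{theta}, $n_X=1+\sum_kI_k=\cO(W/\eta)$. Moreover,
\[
W^{2/3}\le\cW_K^{2/3}+\sum_{j\le J}(2^j\eta)^{2/3}=\cW_K^{2/3}+\cO\big((K\eta)^{2/3}\big),
\]
which proves the bound on $n_X$. Step $k$ uses $2m_kI_k+1=\cO(I_k+N_k)$ projections onto $Z$ and
$2m_kI_kS_k=\cO(m_kI_k+K\sigma^2/\eta^2)$ samples. The shifts require $(J+1)\bar S$ further samples.

\smallskip
\noindent(iii) The bound on $\cW_K$ follows from
\[
\cW_K^{2/3}\le\sum_{j\le J}(2^jM)^{2/3}
+\Big(\frac{2HD^\nu}\nu\Big)^{2/3}\sum_{j\ge0}\big(\nu2^j\,2^{-\nu2^j}\big)^{2/3},
\]
since the last series is bounded uniformly in $\nu$. Let $Q\triangleq(HD^\nu/\eta)^{1/(1+\nu)}$. If
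$H>0$, we apply $Hr^\nu\le Hs^\nu(1+r/s)$ with $s=2^{-k}D/Q$ and use \eqref{scales} to obtain
\[
Hr^\nu\le\eta Q2^{-\nu k}+4Q^22^{-\nu k}\,r/\lambda_k .
\]
This also holds when $H=0$. Now take
\[
\delta_k=M+\eta Q2^{-\nu k},\qquad N_k=1+\frac{4Q^22^{-\nu k}}{1-2^{-\nu}}+\frac{4KM^2}{\eta^2}.
\]
Then $\delta_k^2/N_k\le\frac{\eta^2}{2K}+\frac{\eta^2}2(1-2^{-\nu})2^{-\nu k}$, so \eqref{Nk} holds.
Summing the $N_k$ and using $1-2^{-\nu}\ge\nu/2$ completes the proof.
\end{proof}

\begin{remark}
Suppose $\omega\equiv M\ge\eta$. Charging a bias of order $\theta^2M^2$ at each of the $K$ steps would
force $\theta\approx\eta/(M\sqrt K)$, and hence $MK^{3/2}/\eta$ projections. Inequality
\eqref{interior} removes the extra factor $\sqrt K$. Its term $\|v_k-v_{k-1}\|^2$ also pays for the
error of the extrapolated starting point, so a constant error reduction per subproblem is enough.
\end{remark}

\subsection{Strong Solutions}\label{sec:strong}
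For continuous maps, a final forward-backward step at a suitable scale turns a small Yosida residual
into a small strong residual. Such a step is standard for Lipschitz maps; see, e.g., Lee and Kim (2026).

\begin{corollary}[Complexity of strong solutions]\label{c:strong}
Suppose Assumptions~\ref{a:F} and~\ref{a:G} hold with $\omega(0)=0$. Let $\eta=\eps/15$, let $K$ be the
least positive integer with $\omega(2^{-K}D)\le\eta$, and let $\lambda=2^{-K}D/\eta$. Run
Algorithm~\ref{alg:pen} with step (2.6) replaced by
$\hat x=\Pi_X[u_K-\lambda\widehat G_{\bar S}(u_K)]$.

\noindent(i) The point $\hat x$ is a strong $\eps$-solution, and $n_X=\cO(1+\cW_K/\eps)$.

\noindent(ii) If $\omega(r)=Hr^\nu$, then, with constants that depend only on $\nu$,
\[
n_X=\cO\Big(1+\frac{HD^\nu}\eps\Big),\quad
n_Z=\cO\Big(1+\Big(\frac{HD^\nu}\eps\Big)^{\frac2{1+\nu}}\Big),\quad
n_G=\cO\Big(n_Z+\frac{\sigma^2}{\eps^2}\log^2\Big(2+\frac{HD^\nu}\eps\Big)\Big).
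\]
\noindent(iii) If $\omega(r)=\min\{M,Lr\}$ with $M>0$, then
$n_X=\cO\big(1+\frac M\eps\log(2+\frac{LD}M)\big)$.
\end{corollary}
\begin{proof}
(i) Here $F=f$ is single-valued, and \eqref{concave} with $s=\lambda\eta$ gives
$\omega(r)\le\eta+r/\lambda$. Write $\widehat G_{\bar S}(u_K)=F(u_K)+\zeta$. Since
$z_K=\Pi_X[u_K-\lambda F(z_K)]$, we have $\|\hat x-z_K\|\le\lambda(\|\zeta\|+\eta+\|t_K\|)$. Hence
$\|u_K-\hat x\|\le\lambda(\|\zeta\|+\eta+2\|t_K\|)$. The vector
$(u_K-\hat x)/\lambda-\zeta+F(\hat x)-F(u_K)$ belongs to $T(\hat x)$, so
\[
\res(\hat x)\le\tfrac2\lambda\|u_K-\hat x\|+\|\zeta\|+\eta\le3\|\zeta\|+3\eta+4\|t_K\| .
\]
By Theorem~\ref{t:main}(i), the $L^2$ norm of the right side is at most
$(6+4\sqrt{9/2}\,)\eta\le\eps$. If $K\ge2$, then $\omega_J\ge\omega(2^{1-K}D)>\eta$, and so
$K<2^{J+1}\le2\cW_K/\eta$. The bound on $n_X$ now follows from Theorem~\ref{t:main}(ii).

\noindent(ii) Use Theorem~\ref{t:main}(ii)--(iii) and $K=\cO(\nu^{-1}\log(2+HD^\nu/\eps))$.

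\noindent(iii) Let $s=\log_2(2+LD/M)$, so that $\omega_j\le M\min\{1,2^{s+1-2^j}\}$. The indices with
$2^j\le2s$ contribute $\cO((sM)^{2/3})$ to the sum in \eqref{W}. The remaining ones have
$\omega_j\le2M\,2^{-2^{j-1}}$ and contribute $\cO(M^{2/3})$.
\end{proof}

\begin{remark}\label{rem:source}
In the setting of Jalilzadeh and Shanbhag (2019), $F$ is $L$-Lipschitz and can be sampled only on $X$.
Take $Z=X$ and $\nu=1$, and count both kinds of projections. Corollary~\ref{c:strong} then gives a
point that is an $\eps$-solution for every $\lambda$ at once. It uses $\cO(1+LD/\eps)$ projections and
$\cO(1+LD/\eps+\sigma^2\eps^{-2}\log^2(2+LD/\eps))$ samples, in place of
$\cO(\eps^{-2}\log\frac1\eps)$ and $\cO(\eps^{-2-4\alpha\beta})$.
\end{remark}

\section{LOWER BOUNDS ON THE NUMBER OF PROJECTIONS}\label{sec:lower}
In this section, $Z$ is the ball of radius $D$ around $u_0=0$. A \emph{method} is any randomized
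procedure that knows $F$ and $Z$, has unlimited computing power, and learns about $X\subseteq Z$ only
by requesting $\Pi_X[x]$ at adaptively chosen points $x\in\R^n$. Its output need not be feasible. The
two chains below are modeled on the classical worst cases for bilinear saddle-point problems (Ouyang
and Xu 2021) and for strongly convex quadratics (Nesterov 2004), but here the chain is placed in the
feasible set. We hide it by a random rotation and a small dead zone, as Woodworth and Srebro (2016) did
for proximal oracles.

Fix a modulus $\omega$ and parameters with $\lambda\eps\le D/20$. Let $N$ be a positive integer
satisfying one of the following conditions:
\begin{align}
N&\le\frac{\omega(D)}{288\,\eps};\tag{A}\label{A}\\
N&\le\frac{\omega(r)}{288\,\eps}\,\ln\frac D{9\lambda\eps+r\omega(r)/\eps}
\quad\mbox{for some $r>0$ with $\omega(r)\ge288\,\eps$}.\tag{B}\label{B}
\end{align}
Let $m=2N$ and $n=2d$, and write $x=(x',x'')\in\R^d\times\R^d$. Given orthonormal vectors
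$g_1,\dots,g_m\in\R^d$, put $s_i\triangleq(g_i,0)$ and $w_i\triangleq(0,g_i)$. Let $Q_l$ be the
orthogonal projector onto the orthogonal complement of $\operatorname{span}\{s_i,w_i:i\le l\}$, with
$Q_0={\bf I}$. We define a map $F$, vectors $c_0,\dots,c_{m-1}$, and a point $x^\circ$ as follows,
where $1\le i<m$ in the formulas for $c_i$.

\smallskip
\noindent\emph{Case \eqref{A}.} With $\ell\triangleq\omega(D)/(2D)$ and $h\triangleq D/(2\sqrt m)$, let
\[
F(x)=\ell\,(x'',-x'),\qquad c_0=s_1,\qquad c_i=\frac{s_{i+1}-w_i}{\sqrt2},\qquad
x^\circ=h\sum_{i\ \rm odd}s_i+h\sum_{i\ \rm even}w_i .
\]
\emph{Case \eqref{B}.} With $M\triangleq\omega(r)$, $\vartheta\triangleq144\eps/M\le\frac12$, and
$q\triangleq1-\vartheta$, let
\[
F(x)=\frac M2\Big(0,\frac{x''}{\max\{r,\|x''\|\}}\Big),\qquad c_0=\frac{s_1+w_1}{\sqrt2},\qquad
c_i=\frac{s_{i+1}+w_{i+1}-q(s_i-w_i)}{\sqrt{2(1+q^2)}},
\]
and let $x^\circ$ be the positive multiple of $\sum_{i=1}^mq^is_i$ with norm $D/2$.

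\smallskip
In both cases $F$ is monotone and Lipschitz, and it does not depend on the $g_i$. It has modulus
$\omega$ on $Z$ by the left inequality in \eqref{concave}. The vectors $c_i$ are orthonormal,
$\|x^\circ\|=D/2$, and $\ip{c_i}{x^\circ}=0$ for $i\ge1$. Also $F(x^\circ)$ lies in the span of the
$c_i$, since it equals $\sqrt2\,\ell h\sum_{i\ \rm odd}c_i$ in case \eqref{A} and $0$ in case
\eqref{B}. The feasible set is
\[
X\triangleq\big\{x\in Z:\ |\ip{c_i}{x-x^\circ}|\le\kappa,\ \ 0\le i<m\big\},
\]
where $\kappa\triangleq\min\{\eps/(\ell\sqrt m),\,h/(8m)\}$ in case \eqref{A} and
$\kappa\triangleq r/(4\sqrt m)$ in case \eqref{B}. As $X$ is compact, a solution exists, and
Assumption~\ref{a:F} holds. We first show that a point with a small residual must have substantial
weight on the second half of the chain.

\begin{lemma}\label{l:tail}
If $t\in T(z)$ and $\|t\|\le2\eps$, then $\|(Q_N-Q_m)z\|\ge3\lambda\eps$.
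\end{lemma}
\begin{proof}
The point $x^\circ$ satisfies all constraints of $X$ strictly. Hence $t=F(z)+\pi+\mu z$, where
$\pi\in\operatorname{span}\{c_i\}$, $\ip{\pi}{z-x^\circ}\ge0$, $\mu\ge0$, and $\mu=0$ unless $\|z\|=D$.
By monotonicity and $\|z-x^\circ\|\le\frac32D$,
\[
\tfrac12\mu D^2\le\mu\ip z{z-x^\circ}\le\ip{t-F(x^\circ)}{z-x^\circ}
\le3D\eps+\|F(x^\circ)\|\,\kappa\sqrt m\le\tfrac72D\eps .
\]
Thus $\mu D\le7\eps$, and $\tilde t\triangleq F(z)+\pi$ satisfies $\|\tilde t\|\le9\eps$.

\emph{Case \eqref{A}.} Let $\chi_i\triangleq\ip z{s_i}$ for odd $i$ and $\chi_i\triangleq\ip z{w_i}$
for even $i$. Feasibility gives $|\chi_1-h|\le\kappa$, and $|\chi_{i+1}-\chi_i|\le\sqrt2\kappa$ for even
$i<m$. For odd $i$, the vector $s_{i+1}+w_i$ is orthogonal to all of $c_0,\dots,c_{m-1}$, and therefore
\[
\ell(\chi_{i+1}-\chi_i)=\ip{F(z)}{s_{i+1}+w_i}=\ip{\tilde t}{s_{i+1}+w_i}.
\]
A sum of these vectors over distinct odd indices has norm at most $\sqrt m$. Condition \eqref{A} says
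that $m\le\ell D/(72\eps)$. Hence, for every $i\le m$,
\[
|\chi_i-h|\le2m\kappa+\frac{9\eps\sqrt m}\ell\le\frac h4+\frac h4 .
\]
It follows that $\|(Q_N-Q_m)z\|\ge\frac h2\sqrt N=D/(4\sqrt2)\ge3\lambda\eps$.

\emph{Case \eqref{B}.} Let $\alpha\in\R^m$ have entries $\alpha_i\triangleq\ip{z-x^\circ}{s_i}$, and
let $\Delta\triangleq\sum_i\alpha_is_i+(0,z'')$. The vectors $\Delta$ and $z-x^\circ$ have the same
inner product with every $c_i$. In particular $\ip\pi\Delta\ge0$. Since $9\eps=\vartheta M/16$, we get
\[
\tfrac M2(\|z''\|-r)\le\ip{F(z)}\Delta\le\ip{\tilde t}\Delta
\le\tfrac{\vartheta M}{16}(\|\alpha\|+\|z''\|),
\]
and so $\|z''\|\le(8r+\vartheta\|\alpha\|)/7$. The inner products of $\sum_i\alpha_is_i$ with
$c_0,c_1,\dots$ are $\alpha_1,\ \alpha_2-q\alpha_1,\dots$, each multiplied by a factor of at least
$\frac12$. They thus form a vector of norm at least $\frac12(1-q)\|\alpha\|$. By feasibility of $z$,
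\[
\tfrac12\vartheta\|\alpha\|\le\kappa\sqrt m+\|z''\|\le\tfrac r4+\tfrac17(8r+\vartheta\|\alpha\|).
\]
Hence $\|\alpha\|\le4r/\vartheta=rM/(36\eps)$. On the other hand, $q\ge e^{-2\vartheta}$ and \eqref{B}
give
\[
\|(Q_N-Q_m)x^\circ\|=\frac{Dq^N}{2\sqrt{1+q^{2N}}}\ge\frac D3e^{-2\vartheta N}
\ge3\lambda\eps+\frac{rM}{3\eps}.
\]
The claim follows because $\|(Q_N-Q_m)z\|\ge\|(Q_N-Q_m)x^\circ\|-\|\alpha\|$.
\end{proof}

\begin{theorem}[Lower bound on the projection complexity]\label{t:lower}
Let $\lambda\eps\le D/20$, and let the positive integer $N$ satisfy \eqref{A} or \eqref{B}. If $d$ is
large enough, then for every method that uses at most $N$ projections onto $X$, there is a choice of
$g_1,\dots,g_m$ for which its output $u$ satisfies $\E\|T_\lambda(u)\|^2\ge2\eps^2$.
\end{theorem}
\begin{proof}
We may assume that the method makes exactly $N$ queries. Draw the orthonormal frame $g_1,\dots,g_m$
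uniformly at random. Let $X_l\supseteq X$ be defined like $X$, but only with the constraints $i<l$. This
set depends only on $g_1,\dots,g_l$. Consider the modified run in which the $l$th query $x_l$ is
answered by $y_l\triangleq\Pi_{X_l}[x_l]$, and let $x_{N+1}$ be its output. Then $x_l$ is a function of
$g_1,\dots,g_{l-1}$ and the random seed of the method. Given these, $g_l,\dots,g_m$ form a uniform frame
in a space of dimension $d-l+1$. So the conditional mean of $\|(Q_{l-1}-Q_m)x_l\|^2$ equals
\[
\frac{m-l+1}{d-l+1}\|Q_{l-1}x_l\|^2\le\frac md\|Q_{l-1}x_l\|^2 .
\]
Let $\gamma\triangleq\min\{\kappa,\lambda\eps\}/(4D)\le\frac12$ and $d\ge2m(N+1)/\gamma^2$. By Markov's
inequality and a union bound, with probability at least $\frac12$ we have
\begin{equation}\label{good}
\|(Q_{l-1}-Q_m)x_l\|\le\gamma\|Q_{l-1}x_l\|,\qquad l=1,\dots,N+1 .
\end{equation}

Suppose \eqref{good} holds and $l\le N$. The optimality conditions for $y_l$ give
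\[
x_l-(1+\mu)y_l\in\operatorname{span}\{c_0,\dots,c_{l-1}\}\qquad\mbox{for some }\mu\ge0.
\]
Consequently,
\[
\tfrac12\|Q_{l-1}x_l\|\le\|Q_mx_l\|=(1+\mu)\|Q_my_l\|\le(1+\mu)D .
\]
For $i\ge l$, the vector $c_i$ is orthogonal to $x^\circ,c_0,\dots,c_{l-1}$ and lies in the range of
$Q_{l-1}-Q_m$. Therefore
\[
|\ip{c_i}{y_l-x^\circ}|=\frac{|\ip{c_i}{x_l}|}{1+\mu}\le\frac{\gamma\|Q_{l-1}x_l\|}{1+\mu}
\le2\gamma D\le\kappa .
\]
Thus $y_l\in X$, which implies $y_l=\Pi_X[x_l]$. By induction on $l$, the modified run coincides with
the true run, and $u=x_{N+1}$.

Suppose in addition that $\|T_\lambda(u)\|\le2\eps$, and let $z=J_\lambda(u)$. Then
$\|u-z\|\le2\lambda\eps$ and $\|u\|\le2D$. By \eqref{good},
$\|(Q_N-Q_m)z\|\le2\gamma D+2\lambda\eps<3\lambda\eps$, which contradicts Lemma~\ref{l:tail}. Hence
$\|T_\lambda(u)\|>2\eps$ with probability at least $\frac12$. By averaging, the same is true for some
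fixed frame.
\end{proof}

Let $P_\lambda(\eps)$ and $P(\eps)$ be the least numbers of projections onto $X$ that suffice to compute
an $\eps$-solution and a strong $\eps$-solution, respectively, for all instances with given $\omega$,
$D$, and $\sigma$, in all dimensions. Note that $P_\lambda(\eps)\le P(\eps)$ for every $\lambda$.

\begin{corollary}[Optimality of ({\bf PenPPA})]\label{c:sharp}
Let $\eps\le\omega(D)/288$ and $\lambda\eps\le D/20$. In (i)--(iii), the constants depend at most on
$\nu$.

\noindent(i) If $\omega(r)=Hr^\nu$, then both $P_\lambda(\eps)$ and $P(\eps)$ are
$\Theta(HD^\nu/\eps)$.

\noindent(ii) If $\omega(r)=M+Hr^\nu$ with $M\ge288\eps$, then
$P_\lambda(\eps)=\Theta\big(\frac{HD^\nu}\eps+\frac M\eps\log\frac D{\lambda\eps}\big)$.

\noindent(iii) If $\omega(r)=\min\{M,Lr\}$ with $M\ge288\eps$ and $LD/M\ge(M/\eps)^2$, then
$P(\eps)=\Theta\big(\frac M\eps\log\frac{LD}M\big)$.

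\noindent(iv) Fix $D$ and a nonzero $\omega$ with $\omega(0)=0$. As $\eps\to0$, the bound
$P(\eps)=\cO(1/\eps)$ holds if $\sum_{j\ge0}(2^j\omega_j)^{2/3}<\infty$, and it holds only if
$\omega(r)=\cO(1/\log\frac1r)$ as $r\to0$. If $\omega(r)=(p+1+\ln\frac Dr)^{-p}$ on $(0,D]$, with
$0<p\ne1$, then $P(\eps)=\Theta(\eps^{-\max\{1,1/p\}})$.
\end{corollary}
\begin{proof}
The upper bounds in (i)--(iii) come from Theorem~\ref{t:main} and Corollary~\ref{c:strong}.
Theorem~\ref{t:lower} with \eqref{A} gives $P_\lambda(\eps)\ge\omega(D)/(288\eps)$, which proves (i).
For (ii), combine this with \eqref{B}, taking $r$ so small that $r\omega(r)/\eps\le\lambda\eps$. For
(iii), use \eqref{B} with $r=M/L$ and $\lambda$ so small that $9\lambda\eps\le rM/\eps$. The logarithm
in \eqref{B} is then at least $\frac12\ln\frac{LD}M-\ln2$.

In (iv), sufficiency follows from Corollary~\ref{c:strong}(i). For necessity, let $r$ be small, let
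$\eps=\omega(r)/288$, and choose $\lambda$ with $9\lambda\eps=288r$. Then \eqref{B} gives
$P(\eps)\ge\ln\frac D{576r}$. So $P(\eps)=\cO(1/\eps)$ forces $\omega(r)\ln\frac D{576r}=\cO(1)$. For
the logarithmic modulus, the same inequality gives $P(\eps)=\Omega(\eps^{-1/p})$, while \eqref{A} gives
$P(\eps)=\Omega(1/\eps)$. Conversely, $2^j\omega_j=\cO(2^{j(1-p)})$, and $K=\cO(\eps^{-1/p})$ in
Corollary~\ref{c:strong}. Hence $\cW_K=\cO(1)$ if $p>1$, and
$\cW_K=\cO(K^{1-p})=\cO(\eps^{1-1/p})$ if $p<1$.
\end{proof}

\section{CONCLUDING REMARKS}
We presented a penalized proximal-point scheme for monotone SVIs with an arbitrary modulus of
continuity. It attains the optimal number of projections for strong solutions of H\"older problems, and
for the Yosida residual of discontinuous problems, where the logarithmic factor is also exact. In both
cases it uses $\cO(\eps^{-2}\log^2\frac1\eps)$ samples. The scheme takes $\omega$, $D$, $\sigma$, and
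$\eps$ as inputs, and the savings beyond Remark~\ref{rem:source} require a sampling domain $Z$ onto
which projection is cheap. We do not claim that the logarithmic factor in the sample bound is optimal.
The exact projection complexity also remains open outside the cases of Corollary~\ref{c:sharp},
including the borderline modulus $1/\log\frac1r$.

\section*{REFERENCES}
{\footnotesize
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep0pt}
\item Alacaoglu, A. 2026. ``How to Make the Gradient Mapping Small for Constrained Stochastic Min-Max
Problems and Beyond''. arXiv:2609.08380.
\item Allen-Zhu, Z. 2018. ``How to Make the Gradients Small Stochastically: Even Faster Convex and
Nonconvex SGD''. In \emph{Advances in Neural Information Processing Systems} 31.
\item Br\'ezis, H., and P.-L. Lions. 1978. ``Produits Infinis de R\'esolvantes''. \emph{Israel Journal
of Mathematics} 29:329--345.
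\item Browder, F. E. 1968. ``The Fixed Point Theory of Multi-valued Mappings in Topological Vector
Spaces''. \emph{Mathematische Annalen} 177:283--301.
\item Chen, L., and L. Luo. 2024. ``Near-Optimal Algorithms for Making the Gradient Small in Stochastic
Minimax Optimization''. \emph{Journal of Machine Learning Research} 25(387):1--44.
\item Davis, D., and D. Drusvyatskiy. 2018. ``Complexity of Finding Near-Stationary Points of Convex
Functions Stochastically''. arXiv:1802.08556.
\item Foster, D. J., A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth. 2019. ``The
Complexity of Making the Gradient Small in Stochastic Convex Optimization''. In \emph{Conference on
Learning Theory}, 1319--1345.
\item Iusem, A. N., A. Jofr\'e, R. I. Oliveira, and P. Thompson. 2017. ``Extragradient Method with
Variance Reduction for Stochastic Variational Inequalities''. \emph{SIAM Journal on Optimization}
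27(2):686--724.
\item Jalilzadeh, A., and U. V. Shanbhag. 2019. ``A Proximal-Point Algorithm with Variable Sample-Sizes
(PPAWSS) for Monotone Stochastic Variational Inequality Problems''. In \emph{Proceedings of the 2019
Winter Simulation Conference}.
\item Ji, Y., G. Lan, and J. Zhu. 2026. ``Computation of Strong Solutions to Stochastic Variational
Inequalities''. arXiv:2609.04188.
\item Juditsky, A., A. Nemirovski, and C. Tauvel. 2011. ``Solving Variational Inequalities with
Stochastic Mirror-Prox Algorithm''. \emph{Stochastic Systems} 1(1):17--58.
\item Kuruzov, I., A. Rogozin, D. Yarmoshik, and A. Gasnikov. 2022. ``The Mirror-Prox Sliding Method for
Non-smooth Decentralized Saddle-Point Problems''. arXiv:2210.06086.
\item Lan, G. 2016. ``Gradient Sliding for Composite Optimization''. \emph{Mathematical Programming}
159:201--235.
\item Lan, G., and Y. Ouyang. 2021. ``Mirror-Prox Sliding Methods for Solving a Class of Monotone
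Variational Inequalities''. arXiv:2111.00996.
\item Lee, S., and D. Kim. 2026. ``Accelerated Algorithms for Stochastic Monotone Inclusions with Fixed
Queries''. arXiv:2609.35631.
\item Nemirovski, A. 2004. ``Prox-Method with Rate of Convergence $O(1/t)$ for Variational Inequalities
with Lipschitz Continuous Monotone Operators and Smooth Convex-Concave Saddle Point Problems''.
\emph{SIAM Journal on Optimization} 15(1):229--251.
\item Nesterov, Y. 2004. \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer.
\item Ouyang, Y., and Y. Xu. 2021. ``Lower Complexity Bounds of First-Order Methods for Convex-Concave
Bilinear Saddle-Point Problems''. \emph{Mathematical Programming} 185:1--35.
\item Rockafellar, R. T. 1976a. ``Monotone Operators and the Proximal Point Algorithm''. \emph{SIAM
Journal on Control and Optimization} 14(5):877--898.
\item Rockafellar, R. T. 1976b. ``Augmented Lagrangians and Applications of the Proximal Point Algorithm
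in Convex Programming''. \emph{Mathematics of Operations Research} 1(2):97--116.
\item Thekumparampil, K. K., P. Jain, P. Netrapalli, and S. Oh. 2020. ``Projection Efficient Subgradient
Method and Optimal Nonsmooth Frank-Wolfe Method''. In \emph{Advances in Neural Information Processing
Systems} 33. arXiv:2010.01848.
\item Woodworth, B., and N. Srebro. 2016. ``Tight Complexity Bounds for Optimizing Composite
Objectives''. In \emph{Advances in Neural Information Processing Systems} 29.
\item Yoon, T., and N. Loizou. 2026. ``Dual-Anchor Acceleration Is Near-Optimal for Stochastic Monotone
Root-Finding''. arXiv:2609.36033.
\end{list}}

\end{document}
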